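\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\eps{\varepsilon}

\title{The age of information in gossip networks with a finite-state clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gossip networks in which every node is a source and a relay, and broadcasts at most one uncoded update per slot over independent erasure links without interference. Selen, Nazarathy, Andrew and Vu analysed Bernoulli policies, whose decisions are independent from slot to slot. We ask how much is gained when the transmission probabilities may depend on a common clock, which is any Markov chain with $K$ states that runs independently of the traffic. On a ring of $N$ nodes, with $K\to\infty$ and $K=o(N)$, the best such policy improves the largest mean age of the best Bernoulli policy by the factor $(1+o(1))K/(\kappa\ln K)$, where $\kappa=\min_{\gamma>0}(e^\gamma-1)/\gamma^2\approx1.544$. For large $K$ the same factor limits the gain on every tree, up to an additive term of $\kappa\ln K$ per hop. On a lossless ring the logarithm survives almost up to a full counter: for fixed $\eta\in(0,1)$, the optimal age is of order $N\ln N$ with $(1-\eta)N$ states and of order $N$ with $N-1$ states.
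\end{abstract}

\section{Introduction}

We consider networks in which each node senses a changing quantity and needs a recent reading from every other node. A node can send only one reading per slot, so it has to share its slots between its own data and the data that it relays. Performance is measured by the \emph{age of information}, the time since the freshest reading held by a node was taken.

Selen, Nazarathy, Andrew and Vu \cite{selen} introduced this model and studied \emph{Bernoulli policies}, under which the decisions in different slots are i.i.d. On a ring of $N$ nodes their policies give a mean age of about $N^2/2$ at the farthest node. They also remark that efficient deterministic policies are easy to find for their examples. Indeed, a periodic schedule achieves age of order $N$ on a lossless ring, but it uses a counter with about $N$ states.

This leaves a question about everything between the two extremes: \emph{If the nodes share a clock with only $K$ states, by how much can they improve on a Bernoulli policy?} We allow the clock to be any Markov chain that ignores the traffic. Counting transmission probabilities suggests a gain of $K$. We prove that on large rings the gain is asymptotically
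\[
\frac{K}{\kappa\ln K},\qquad\text{where}\qquad \kappa:=\min_{\gamma>0}\frac{e^\gamma-1}{\gamma^2}\approx1.544,
\]
when $K\to\infty$ and $K=o(N)$. The minimum is attained at $\gamma_*\approx1.594$. For trees we prove corresponding bounds for all pairs of nodes at once, with explicit additive errors. The upper bound for trees requires small transmission probabilities.

Earlier work treats the two extremes. Tripathi, Talak and Modiano \cite{tripathi} optimize i.i.d.\ policies along fixed routes. They also give a line network in which the best such policy has quadratic age, while a policy that observes the ages has linear age. Farazi, Klein and Brown \cite{farazi} give bounds and periodic schedules for all-to-all updates with one transmitter per slot. Cyclic schedules for many sources on a shared channel are designed in \cite{cyclic}. A separate line of work follows a single source through a network with given Poisson or renewal transmissions \cite{yates,srivastava}; see \cite{survey} for a survey and \cite{maranzatto} for its relation to first-passage percolation. We know of no previous bound on the multi-hop age in terms of the number of states of the schedule.

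The intuition for the logarithm is that a finite Markov chain keeps time badly. This is familiar from the results of Aldous and Shepp \cite{aldous} and O'Cinneide \cite{ocinneide} on phase-type distributions. Those results concern a single absorption time, whereas here different states may serve every hop, on many time scales, and we do not use them. Our lower bound instead tracks a concave curve of the kind used by Lov\'asz and Simonovits \cite{lovasz} for mixing times. The matching policy is a randomly timed version of the green wave of traffic engineering \cite{morgan}. On trees we spread its load by random offsets, as in packet routing \cite{leighton}.

Section~\ref{sec:model} defines the policies, and Section~\ref{sec:struct} states the results for trees and rings. Section~\ref{sec:route} proves a lower and an upper bound for a single route. Section~\ref{sec:asym} derives the theorems from these two bounds.

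\section{Age of information with a clock}\label{sec:model}

The network is a connected graph with $N$ nodes, and time is slotted. In each slot a node broadcasts at most one packet, which contains its freshest reading from one source. Write $I_{x,j}(n)=1$ if node $x$ broadcasts about source $j$ in slot $n$. Each packet reaches each neighbour with probability $\rho\in(0,1]$, independently of everything else. The channels in the rings of \cite{selen} have $\rho=1$. The age at node $i$ of information from $j$ satisfies $A_{j,j}(n)=0$ and, for $i\ne j$,
\begin{equation}\label{eq:age}
A_{i,j}(n+1)=1+\min\big\{A_{x,j}(n):\ x=i,\text{ or $i$ receives a packet about $j$ from $x$ in slot $n$}\big\}.
\end{equation}

A \emph{$K$-state policy} is driven by a stationary Markov chain $\{S(n)\}_{n\in\mathbb Z}$ with at most $K$ states, called the \emph{clock}. We denote its transition matrix by $P$ and its law by $\pi$, and we discard states with $\pi_s=0$. Given the whole clock path, the arrays $I(n)$ are independent, and the law of $I(n)$ depends only on $S(n)$. Decisions of different nodes within a slot may be dependent. We write
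\[
q_{x,j}(s):=\Prob\big(I_{x,j}(n)=1\mid S(n)=s\big),\qquad\text{so that}\qquad \sum_j q_{x,j}(s)\le1 .
\]
The case $K=1$ gives the Bernoulli policies. A schedule of period $K$ with a uniform initial phase is a $K$-state policy. The clock does not react to transmissions, receptions or ages.

\subsection*{Ages as crossing times}

A \emph{route} is a simple path from a source $j$, with hops $1,\dots,d$. We identify each hop with its transmitting node. Hop $x$ is \emph{open} in a slot if a packet about $j$ is sent and received across it. In clock state $s$ this has probability $r_x(s):=\rho q_{x,j}(s)$. Place a token at $j$ at time $0$, and in each slot move it across its next hop if that hop is open. The number $T$ of slots that it needs to finish is the \emph{crossing time} of the route.

We run \eqref{eq:age} from the infinite past. Induction on $t$ shows that $A_{i,j}(n)\le t$ if and only if the hops of some route from $j$ to $i$ are open, in order, in distinct slots among $n-t,\dots,n-1$. By stationarity, the age $A_{i,j}$ therefore has the law
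\begin{equation}\label{eq:routes}
A_{i,j}\overset{d}{=}\min\{T:\ T\text{ is the crossing time of a route from $j$ to $i$}\}.
\end{equation}

\subsection*{Splitting heavy states}

Let $0<\delta\le1$ and $K>\delta^{-2}$. Replace each state $s$ by $\lceil\delta K\pi_s\rceil$ copies, one of which is chosen uniformly and independently in each slot. The law of the transmissions is unchanged. The new clock has $K'$ states, where
\begin{equation}\label{eq:split}
K'\le(1+\delta)K\qquad\text{and}\qquad \pi_s\le\delta\eps\ \text{ for all $s$},\qquad\text{with }\eps:=\frac1{\delta^2K}.
\end{equation}

\section{Structured models}\label{sec:struct}

\subsection*{Linear and tree networks}

In a tree each pair of nodes is joined by one route, of length $d(i,j)$. Under a Bernoulli policy with probabilities $\bar q_{x,j}$, the age $\bar A_{i,j}$ is a sum of geometric variables \cite{selen}, and
\begin{equation}\label{eq:bern}
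\E[\bar A_{i,j}]=\sum_{x}\frac1{\rho\bar q_{x,j}},
\end{equation}
where $x$ runs over the hops from $j$ to $i$. Our first result compares the two classes of policies in both directions.

\begin{theorem}\label{thm:tree}
For every $\delta\in(0,1)$ there are constants $K_0$ and $C$ such that the following hold for all $K\ge K_0$, all $\rho$ and every tree with $N$ nodes.
\begin{enumerate}
\item[(a)] For every $K$-state policy there is a Bernoulli policy such that, for all $i,j$,
\[
\E[A_{i,j}]\ \ge\ (1-\delta)\,\frac{\kappa\ln K}{K}\,\E[\bar A_{i,j}]-\kappa\, d(i,j)\ln K .
\]
\item[(b)] Consider a Bernoulli policy whose non-zero probabilities lie in $[q_-,q_+]$, where $q_->0$ and $q_+\le\ln K/(CK\ln(NK))$. There is a $K$-state policy such that, for all $i,j$,
\[
\E[A_{i,j}]\ \le\ (1+\delta)\,\frac{\kappa\ln K}{K}\,\E[\bar A_{i,j}]+\frac{C\ln K}{\rho q_-}.
\]
\end{enumerate}
\end{theorem}

The additive term in (a) is negligible when the Bernoulli policy spends much more than $K$ slots per hop. The additive term in (b) is negligible for routes with many more than $Kq_+/q_-$ hops.

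\subsection*{Ring networks}

As in \cite{selen}, we take a ring with $N=2M$ nodes and are concerned with the node that is worst informed. Let
\[
\cA(N,K):=\inf_{K\text{-state policies}}\ \max_{i,j}\ \E[A_{i,j}].
\]
No symmetry is imposed on the policy, and information may travel either way around the ring.

\begin{theorem}\label{thm:ring}
Fix $\rho\in(0,1]$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] $\cA(N,1)\sim N^2/(2\rho)$.
\item[(b)] If $K\to\infty$ and $K/N\to0$, then
\[
\cA(N,K)\sim\frac{\kappa\ln K}{K}\cdot\frac{N^2}{2\rho}.
\]
\item[(c)] For fixed $\eta\in(0,1)$, we have $\cA(N,K)=\Theta(N^2\ln K/K)$ uniformly over $2\le K\le(1-\eta)N$.
\item[(d)] If $\rho=1$ and $K\ge N-1$, then $N/2\le\cA(N,K)<2N$.
\end{enumerate}
\end{theorem}

Parts (a) and (d) are elementary and serve as the two reference points. Part (a) says that no Bernoulli policy improves the value $2M^2$ of \cite{selen} to leading order. Parts (c) and (d) show that, on a lossless ring, removing one percent of the states of a full counter costs a factor of order $\ln N$.

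\section{Bounds for a single route}\label{sec:route}

\subsection*{A lower bound for every clock}

Fix a route with $d$ hops, and let
\[
w_x:=\sum_s r_x(s)
\]
be the total probability that the states devote to hop $x$. This sum is not weighted by $\pi$. The hop trivially takes at least $1/w_x$ slots on average. The next result says, roughly, that it costs $\kappa\ln(1/\eps)\,(1/w_x-1)$ slots when all states have mass well below $\eps$. We bound a Laplace transform because on the ring we will need the lower tail of $T$.

\begin{proposition}\label{prop:lower}
Let $0<\delta\le1$, $0<\eps<1$ and $\Lambda:=\ln(1/\eps)$, and suppose that $\pi_s\le\delta\eps$ for all $s$. Let $\theta>0$ and $0<b<\Lambda$, and let $\lambda_1,\dots,\lambda_d$ satisfy
\begin{equation}\label{eq:side}
0\le\lambda_x\le(1/w_x-1)^+,\qquad \kappa\theta\Lambda^2\lambda_x\le\delta^2/16 .
\end{equation}
If $\E[(1+\theta)^{-T}]\ge e^{-b}$, then
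\begin{equation}\label{eq:lower}
\kappa\theta(\Lambda-b)^2\sum_{x=1}^d\lambda_x\ \le\ (1+\delta)^2(\Lambda+1)\,b .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The potential.} For functions on the states write $\langle a,f\rangle:=\sum_s\pi_sa_sf_s$. For $f\ge0$ and $p\in[0,1]$ let
\[
H_f(p):=\max\{\langle a,f\rangle:\ 0\le a\le1,\ \langle a,1\rangle=p\}.
\]
A maximizer fills the states in decreasing order of $f$. Hence $H_f$ is concave and non-decreasing with $H_f(0)=0$, and $H_f(p)/p$ is non-increasing. The adjoint of $P$ is a stochastic matrix that preserves $\pi$, so it maps admissible vectors $a$ to admissible vectors. Thus
\begin{equation}\label{eq:contract}
H_{Pf}\le H_f .
\end{equation}

Let $T_x$ be the time to cross hops $x,\dots,d$, and put $h_x(s):=\E[(1+\theta)^{-T_x}\mid S(0)=s]$, with $h_{d+1}\equiv1$. A token that starts ahead is never overtaken, so $h_1\le h_2\le\dots\le h_{d+1}$. As $\langle1,h_1\rangle\ge e^{-b}$, we obtain
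\begin{equation}\label{eq:range}
e^{-b}p\le H_{h_x}(p)\le p\qquad\text{for all $x$ and $p$.}
\end{equation}
Let $\mu$ be the measure on $[\eps,1]$ with density $1/p$ and an additional unit atom at $1$. Its total mass is $\Lambda+1$. Define
\[
\Psi_x:=\int\ln\frac{H_{h_x}(p)}p\,\mu(dp).
\]
Then $-b(\Lambda+1)\le\Psi_1\le\dots\le\Psi_{d+1}=0$. It therefore suffices to show, whenever $\lambda_x>0$, that
\begin{equation}\label{eq:step}
\Psi_{x+1}-\Psi_x\ \ge\ (1+\delta)^{-2}\kappa\theta(\Lambda-b)^2\lambda_x .
\end{equation}
Fix such an $x$, and abbreviate $H:=H_{h_x}$, $H^+:=H_{h_{x+1}}$, $r:=r_x$ and $w:=w_x$. We have $w>0$ because $T$ is finite with positive probability, and $w<1$ because $\lambda_x>0$.

\emph{A large step.} Suppose that $H^+(p_*)>(1+\delta)H(p_*)$ for some $p_*\in[\eps,1]$, and let $z:=\sqrt{1+\delta}$. For $p\in[p_*,zp_*]\cap[\eps,1]$,
\[
H^+(p)\ge H^+(p_*)>z^2H(p_*)\ge zH(p).
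\]
This interval has $\mu$-measure at least $\ln z$, since either it has logarithmic length $\ln z$ or it contains the atom. Elsewhere $H^+\ge H$. Hence $\Psi_{x+1}-\Psi_x\ge(\ln z)^2\ge\delta^2/16$, and \eqref{eq:step} follows from \eqref{eq:side}. From now on we assume that $H^+\le(1+\delta)H$ on $[\eps,1]$.

\emph{Two inequalities.} Put $D:=P(h_{x+1}-h_x)\ge0$. Conditioning on the first slot gives
\begin{equation}\label{eq:first}
(1+\theta)h_x=Ph_x+rD=Ph_{x+1}-(1-r)D ,
\end{equation}
where products are taken state by state. Number the states $1,\dots,K'$ in decreasing order of $h_x$. Let $p_k:=\pi_1+\dots+\pi_k$ and $p_0:=0$. Let $a_p$ be the maximizer for $H(p)$ that fills the states in this order. Pairing the first equality in \eqref{eq:first} with $a_{p_k}$ and using \eqref{eq:contract}, we get
\begin{equation}\label{eq:load}
\sum_{l\le k}\pi_lr_lD_l\ \ge\ \theta H(p_k).
\end{equation}
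Pairing the second with $a_p$, and using $\langle a_p,Ph_{x+1}\rangle\le H^+(p)$, we get
\begin{equation}\label{eq:gain}
H^+(p)-H(p)\ \ge\sum_{k:\,p_k\le p}\pi_k(1-r_k)D_k .
\end{equation}

\emph{Summing over scales.} For $u\in[\eps,1]$, concavity gives
\[
\int_{[u,1]}\frac{\mu(dp)}{H(p)}\ge\frac u{H(u)}\int_{[u,1]}\frac{\mu(dp)}p=\frac1{H(u)}.
\]
Also $\ln(H^+/H)\ge(H^+-H)/H^+\ge(H^+-H)/((1+\delta)H)$. With $u_k:=\max\{p_k,\eps\}$, inequality \eqref{eq:gain} and $r_k\le w$ now yield
\begin{equation}\label{eq:sum}
\Psi_{x+1}-\Psi_x\ \ge\ \frac{1-w}{1+\delta}\sum_{k=1}^{K'}\frac{\pi_kD_k}{H(u_k)} .
\end{equation}
Define
\[
y_k:=\max\Big\{H(\eps),\ \frac1\theta\sum_{l\le k}\pi_lr_lD_l\Big\},\qquad \gamma_k:=\ln\frac{y_k}{y_{k-1}}\ge0 .
\]
By \eqref{eq:load} we have $y_k\ge H(u_k)$ for $0\le k\le K'$. The bound $\pi_k\le\delta\eps$ gives $u_k\le(1+\delta)u_{k-1}$, and hence $H(u_k)\le(1+\delta)y_{k-1}$. Moreover $\pi_kr_kD_k\ge\theta(y_k-y_{k-1})$, so that $\gamma_k=0$ when $r_k=0$. Therefore
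\[
\sum_k\frac{\pi_kD_k}{H(u_k)}
\ \ge\ \frac\theta{1+\delta}\sum_{k:\,r_k>0}\frac{e^{\gamma_k}-1}{r_k}
\ \ge\ \frac{\kappa\theta}{1+\delta}\sum_{k:\,r_k>0}\frac{\gamma_k^2}{r_k}
\ \ge\ \frac{\kappa\theta}{(1+\delta)w}\Big(\sum_k\gamma_k\Big)^2 ,
\]
by the definition of $\kappa$ and the Cauchy--Schwarz inequality. Finally, \eqref{eq:range} gives
\[
\sum_k\gamma_k=\ln\frac{y_{K'}}{y_0}\ge\ln\frac{H(1)}{H(\eps)}\ge\Lambda-b .
\]
Substituting in \eqref{eq:sum} and using $(1-w)/w\ge\lambda_x$ proves \eqref{eq:step}.
\end{proof}

A bound on the mean follows. Under the same assumption on $\pi$,
\begin{equation}\label{eq:mean}
\E[T]\ \ge\ \frac{\kappa\Lambda^2}{(1+\delta)^2(\Lambda+1)}\sum_{x=1}^d\Big(\frac1{w_x}-1\Big)^+ .
\end{equation}
To see this we may assume $\E[T]<\infty$, so that all $w_x>0$. Take $\lambda_x=(1/w_x-1)^+$ and $b=\theta\E[T]$. Jensen's inequality gives $\E[(1+\theta)^{-T}]\ge e^{-b}$, and the other hypotheses hold for small $\theta$. Now divide \eqref{eq:lower} by $\theta$ and let $\theta\downarrow0$.

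\subsection*{A green wave}

We next speed up a route on which a Bernoulli policy opens hop $x$ with probability $\bar r_x$. Suppose that $\bar r_x\ge1/\ell$ for all $x$. Give hop $x$ the position $t_x:=\sum_{y<x}1/\bar r_y$, and let $\bar T:=t_{d+1}$ be the mean Bernoulli crossing time. We cut the positions into blocks, and move a window of $L$ blocks along the route.

Choose an integer $1\le L<K$, an offset $\varphi\in\mathbb Z_K$, and reals $\beta\ge1$, $\gamma>0$ and $c>0$ with $c\bar r_x\le1$ for all $x$. The block length is $B:=\beta\ell$. The clock lives on $\mathbb Z_K$. In each slot it advances by one with probability
\[
\alpha:=\frac{c\,(1-e^{-\gamma/\beta})}{\ell\,(e^\gamma-1)}\le1 ,
\]
and otherwise it stays where it is. Hop $x$ is \emph{active} in state $s$ if
\begin{equation}\label{eq:active}
\big(\lfloor t_x/B\rfloor-s-\varphi\big)\bmod K\ <\ L .
\end{equation}
We set $r_x(s):=c\bar r_x$ for active hops, and $r_x(s):=0$ otherwise.

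\begin{proposition}\label{prop:upper}
If $\sigma:=e^{-\gamma(L-1)}\le1/(4K)$, then
\[
\E[T]\ \le\ \frac{(e^\gamma-1)\,(\bar T+3KB)}{c\,\beta(1-e^{-\gamma/\beta})\,(1-2K\sigma)} .
\]
\end{proposition}

\begin{proof}
When the token is at position $t_x$ and the clock is in state $s$, define the \emph{lag} $Y$ as the representative of $(s+\varphi+L)B-t_x$ modulo $KB$ in $(-B,(K-1)B]$. The next hop is active exactly when $0<Y\le LB$.

In a given slot, let $\xi$ indicate that the token moves and $\zeta$ that the clock advances. These are independent given the past. Put $Y^*:=Y-\xi/\bar r_x+B\zeta$, which lies in $(-B,KB]$. The new lag is $Y^*$ unless $Y^*>(K-1)B$. In that case it is $Y^*-KB\le0$, and we say that the token is \emph{lapped}.

Let $g(y):=\min\{1,e^{\gamma(y/B-L)}\}$. We claim that, given the past,
\begin{equation}\label{eq:drift}
\E[g(Y^*)]\le g(Y)+\alpha\sigma .
\end{equation}
If $Y\le0$, then $g(Y^*)\le g(Y)+\zeta g(B)$ and $g(B)=\sigma$. If $Y>LB$, then $g(Y)=1$. If $0<Y\le LB$, then
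\[
\E[g(Y^*)]\le g(Y)\,\E\big[e^{\gamma\zeta-\gamma\xi/(\bar r_xB)}\big]
\le g(Y)\exp\Big(\alpha(e^\gamma-1)-c\bar r_x\big(1-e^{-\gamma/(\bar r_xB)}\big)\Big).
\]
The function $r\mapsto r(1-e^{-\gamma/(rB)})$ is increasing and $\bar r_x\ge1/\ell$, so the last exponent is at most $0$ by the choice of $\alpha$. This proves \eqref{eq:drift}.

When the token is lapped, $g$ drops from $g(Y^*)=1$ to at most $\sigma\le1/2$. Let $\tau:=\min\{T,n\}$, and let $R$ be the number of times that the token is lapped in the first $\tau$ slots. Summing \eqref{eq:drift} over these slots and using $0\le g\le1$ gives
\[
\E[R]\le2+2\alpha\sigma\E[\tau].
\]
During the same slots the lag increases by at most $KB$ in total, the token advances by at most $\bar T$, and the clock advances $\alpha\E[\tau]$ times on average. Hence
\[
B\alpha\E[\tau]\le\bar T+KB+KB\,\E[R]\le\bar T+3KB+2K\sigma B\alpha\E[\tau].
\]
Since $B\alpha=c\beta(1-e^{-\gamma/\beta})/(e^\gamma-1)$, letting $n\to\infty$ completes the proof.
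\end{proof}

For the sharp bounds we will use
\begin{equation}\label{eq:L}
\gamma=\gamma_*,\qquad L=1+\Big\lceil\frac{\ln(K\ln K)}{\gamma_*}\Big\rceil\sim\frac{\ln K}{\gamma_*}.
\end{equation}
For large $K$ this gives $L<K$ and $K\sigma\le1/\ln K\le1/4$.

\section{Asymptotics in trees and rings}\label{sec:asym}

\subsection*{Trees}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $\delta_1>0$ be small in terms of $\delta$.

(a) Split the states as in \eqref{eq:split} with parameter $\delta_1$, so that $\Lambda=\ln(\delta_1^2K)$. The numbers $\bar q_{x,j}:=\frac1{K'}\sum_sq_{x,j}(s)$ define a Bernoulli policy. By \eqref{eq:bern}, $\E[\bar A_{i,j}]=K'\sum_x1/w_x$. Therefore \eqref{eq:routes} and \eqref{eq:mean} give
\[
\E[A_{i,j}]\ge\frac{\kappa\Lambda^2}{(1+\delta_1)^2(\Lambda+1)}\Big(\frac{\E[\bar A_{i,j}]}{(1+\delta_1)K}-d(i,j)\Big).
\]
The prefactor is at most $\kappa\ln K$, and it is asymptotic to $(1+\delta_1)^{-2}\kappa\ln K$ as $K\to\infty$. This proves (a).

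(b) Use \eqref{eq:L}, put $\ell:=1/(\rho q_-)$ and $c:=K/((1+\delta_1)L)$, and fix $\beta$ so large that $\beta(1-e^{-\gamma_*/\beta})\ge\gamma_*/(1+\delta_1)$. These parameters determine one clock for the whole tree. For source $j$, node $x$ has position $\E[\bar A_{x,j}]$; if this is infinite, then $x$ never transmits about $j$. Give each source an offset $\varphi_j$. In state $s$, let node $x$ transmit about $j$ with probability $c\bar q_{x,j}$ if \eqref{eq:active} holds with this position and offset, and with probability $0$ otherwise.

We must choose the offsets so that these probabilities sum to at most $1$ for every $x$ and $s$. Take the offsets independent and uniform. For fixed $x$ and $s$, each source is then active with probability at most $L/K$, independently of the others. The sum has mean at most $1/(1+\delta_1)$, and its terms lie in $[0,cq_+]$. Since $L\ge(\ln K)/\gamma_*$, the hypothesis gives
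\[
(1+\delta_1)cq_+\le\frac{\gamma_*}{C\ln(NK)}.
\]
In particular $cq_+\le1$ for large $C$. By the Chernoff bound, the sum exceeds $1$ with probability at most
\[
\exp\Big(-\frac{\delta_1^2}{3(1+\delta_1)cq_+}\Big)\le(NK)^{-C\delta_1^2/(3\gamma_*)} .
\]
For $C>3\gamma_*/\delta_1^2$, a union bound over the $NK$ pairs $(x,s)$ shows that suitable offsets exist.

Proposition~\ref{prop:upper} now applies to every route with $\E[\bar A_{i,j}]<\infty$, and gives
\[
\E[A_{i,j}]\le\frac{(1+\delta_1)^2}{1-2/\ln K}\cdot\frac{(e^{\gamma_*}-1)L}{\gamma_*K}\Big(\E[\bar A_{i,j}]+\frac{3K\beta}{\rho q_-}\Big).
\]
Since $(e^{\gamma_*}-1)L/\gamma_*\sim\kappa\ln K$, this proves (b) for large $K_0$ and $C$.
\end{proof}

\subsection*{Policies for the ring}

We prove the upper bounds in Theorem~\ref{thm:ring}. By \eqref{eq:routes} it is enough to bound the crossing time of a shortest route, which has at most $M$ hops.

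If every node chooses among the $N$ sources uniformly, then the mean crossing time is at most $MN/\rho$. This gives the upper bound in (a), and the one in (c) for $K\le5$.

For larger $K$, we apply the green wave to this policy. Take $\bar r_x=\rho/N$, $\ell=N/\rho$, $\varphi=0$ and an integer $\beta$. In state $s$, a node then serves the sources at those distances $k\in\{0,\dots,M-1\}$ for which
\[
(\lfloor k/\beta\rfloor-s)\bmod K<L .
\]
There are at most $m:=L\beta\lceil M/(K\beta)\rceil$ such distances, and so at most $2m$ such sources. The node chooses each of them with probability $1/(2m)$, which corresponds to $c=N/(2m)$. Proposition~\ref{prop:upper} gives
\begin{equation}\label{eq:ringupper}
\cA(N,K)\le\frac{2m\,(e^\gamma-1)(M+3K\beta)}{\rho\,\beta(1-e^{-\gamma/\beta})(1-2K\sigma)} .
\end{equation}

For (b), use \eqref{eq:L} and $\beta=\lceil\sqrt{M/K}\rceil$. Then $\beta\to\infty$, $K\beta=o(M)$ and $m\sim LM/K$. The right side of \eqref{eq:ringupper} is asymptotic to
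\[
\frac{2M^2L(e^{\gamma_*}-1)}{\rho K\gamma_*}\sim\frac{\kappa\ln K}K\cdot\frac{N^2}{2\rho}.
\]
For (c) with $6\le K\le N$, take $\beta=\gamma=1$ and $L=1+\lceil\ln(4K)\rceil<K$. Then $m=O(N\ln K/K)$, and \eqref{eq:ringupper} is $O(N^2\ln K/K)$.

For (d), use a schedule with phases $0,\dots,N-2$. In phase $0$ every node sends its own reading. For $1\le k\le M-1$, it relays the source $k$ steps anticlockwise in phase $2k-1$, and the source $k$ steps clockwise in phase $2k$. A reading sent in phase $0$ reaches every node within that period, so all ages are below $2N$. The lower bound in (d) is the diameter of the ring.

\subsection*{No clock does better}

It remains to prove the lower bounds in (a)--(c). We may assume that $K\le(1-\eta)N$ for a fixed $\eta\in(0,1)$. Fix $0<\delta\le\eta/4$ and any $K$-state policy. If $K>\delta^{-2}$, split its states as in \eqref{eq:split}. In either case the clock has at most $(1+\delta)K$ states. All estimates below are uniform over policies.

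We first find a pair of nodes for which both routes are slow. Summing $\sum_jq_{x,j}(s)\le1$ over all $x$ and $s$ shows that some source $j$ satisfies
\[
\sum_xw_x\le(1+\delta)\rho K,\qquad\text{where }w_x:=\rho\sum_sq_{x,j}(s).
\]
Number the nodes $0,\dots,N-1$ around the ring, starting from $j$. Put
\[
\omega:=\frac{\delta\rho K}N,\qquad \lambda_x:=\Big(\frac1{w_x+\omega}-1\Big)^+\le\frac1\omega,\qquad
W:=\frac{N^2}{2\rho K}\Big(\frac1{1+2\delta}-\frac{\rho K}N-\frac2{\delta N}\Big).
\]
For large $N$ we have
\begin{equation}\label{eq:W}
W\ge\frac{\eta N^2}{8\rho K},\qquad\text{and so}\qquad \omega W\ge\frac{\delta\eta N}8 .
\end{equation}
The inequality between the arithmetic and harmonic means gives
\[
\Sigma:=\sum_x\lambda_x\ge\frac{N^2}{(1+2\delta)\rho K}-N=2W+\frac2\omega .
\]
Let $i$ be the largest index with $\sum_{x<i}\lambda_x\le\Sigma/2$. Then $1\le i\le N-1$, and both $\sum_{x<i}\lambda_x$ and $\sum_{x>i}\lambda_x$ are at least $\Sigma/2-1/\omega\ge W$. Thus the $\lambda_x$ sum to at least $W$ along each of the two routes from $j$ to $i$. Below, $T$ is the crossing time of either route.

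\emph{Fixed $K$.} Whatever the state of the clock, hop $x$ is open with probability at most $\min\{1,w_x+\omega\}=1/(1+\lambda_x)$. Hence $T$ stochastically dominates a sum of independent geometric variables with means $1+\lambda_x$ and variances $\lambda_x(1+\lambda_x)$. The mean of this sum is at least $W$, and its variance is at most $1/\omega$ times its mean. By Chebyshev's inequality and \eqref{eq:W},
\[
\Prob\big(T\le(1-\delta)W\big)\le\frac1{\delta^2\omega W}\to0 .
\]
Apply a union bound to the two routes in \eqref{eq:routes}, and let $\delta\downarrow0$. This gives $\cA(N,K)\ge(1-o(1))N^2/(2\rho K)$ for every fixed $K$. It proves (a), and also (c) for bounded $K$.

\emph{Large $K$.} We use Proposition~\ref{prop:lower} with $\Lambda=\ln(\delta^2K)$ and
\[
b:=\delta^{-2},\qquad \theta:=\frac{(1+\delta)^3(\Lambda+1)\,b}{\kappa(\Lambda-b)^2W}.
\]
For large $K$ we have $b<\Lambda$. By \eqref{eq:W}, and with constants depending on $\delta$ and $\eta$,
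\[
\kappa\theta\Lambda^2\lambda_x=O\Big(\frac\Lambda{\omega W}\Big)=O\Big(\frac{\ln N}N\Big).
\]
Since $N>K$, condition \eqref{eq:side} holds for large $K$. The choice of $\theta$ makes \eqref{eq:lower} false for both routes. Therefore $\E[(1+\theta)^{-T}]<e^{-b}$, and Markov's inequality gives
\[
\Prob\big(T\le(1-\delta)b/\theta\big)\le e^{(1-\delta)b}e^{-b}=e^{-1/\delta}.
\]
Now $b/\theta\sim(1+\delta)^{-3}\kappa W\ln K$ as $K\to\infty$. A union bound over the two routes yields
\[
\cA(N,K)\ \ge\ \big(1-o(1)\big)\,\frac{(1-2e^{-1/\delta})(1-\delta)}{(1+\delta)^3}\,\kappa W\ln K ,
\]
where $o(1)$ tends to zero as $K\to\infty$, uniformly in $N\ge K/(1-\eta)$. Taking $\delta=\eta/4$ and using \eqref{eq:W} gives (c) for large $K$. If $K/N\to0$, then $W\sim N^2/(2(1+2\delta)\rho K)$, and letting $\delta\downarrow0$ gives (b). This completes the proof of Theorem~\ref{thm:ring}. \qed

\section{Conclusion}

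We have determined how far the Bernoulli policies of \cite{selen} can be improved on large rings by a common clock that ignores the traffic. When $1\ll K\ll N$, a clock with $K$ states is worth a factor of about $0.648\,K/\ln K$. An asymptotically optimal policy is simple: the clock steps around a cycle at random times, and each node serves each source during about $0.63\ln K$ consecutive states. Up to the error terms in Theorem~\ref{thm:tree}, the same factor governs trees.

We have not found the leading constant on the ring for fixed $K\ge2$ or for $K$ proportional to $N$. Nor have we resolved the transition on the lossless ring as $K/N\to1$. Our lower bound uses the fact that the next clock state is independent of the current transmissions, given the current state. It would be interesting to know whether the logarithm remains for a $K$-state automaton that may react to its own random choices, and whether it remains in networks with many parallel routes.

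\end{document}
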